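# On matching the best multilinear principal components of sub-Gaussian tensors with one ordered basis

Claude

*Autonomous unpublished manuscript*

## Summary

Multilinear principal component analysis compresses tensor data onto a Kronecker product of subspaces. Its global optimum is hard to compute, its solutions at different dimensions need not be nested, and its statistical guarantees usually require a low-rank model. We show that the accuracy of the population optimum can nevertheless be attained by one tractable, ordered basis. For sub-Gaussian tensors of any order $d$ and arbitrary covariance, we construct an orthonormal basis whose first $a_1\cdots a_d$ elements have out-of-sample reconstruction error at most $1+\epsilon$ times that of the best Kronecker subspace of dimension $(a_1,\ldots,a_d)$. This holds with high probability, simultaneously for all $a_j\leqslant r$. Up to logarithms and a polynomial in $d$ and the sub-Gaussian constant, the sample size is $r/\epsilon^3$, whatever the size of the tensor. Order $r$ is necessary in the worst case, and methods that ignore the tensor structure need order $r^d$. The computation uses eigendecompositions and semidefinite programs of polynomial size. The fitted subspaces are not themselves Kronecker products, and in general cannot be. For matrix data with power-law variances, a polylogarithmic sample suffices at a given dimension.

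*Some key words*: Dimension reduction; Kronecker subspace; Nested subspaces; Oracle inequality; Semidefinite programming; Tensor.

## 1. Introduction

Principal component analysis has three properties that account for much of its use. It can be computed exactly, it returns one ordered basis that serves every dimension, and its purpose does not depend on a model. For tensor data it has a serious weakness: $n$ observations determine at most $n$ components, whereas an adequate representation may need many more.

Multilinear principal component analysis (Ye, 2005; Lu et al., 2008) addresses this weakness by fitting a Kronecker product of subspaces, one for each mode. Hung et al. (2012) developed its asymptotic theory for matrices of fixed size, under a model with Kronecker signal and isotropic noise. Under normality they proved it more efficient than the two-directional method of Zhang & Zhou (2005), and they obtained 576 useful components from 100 face images. They also pointed out that the alternating algorithm may stop at a local optimum, and that the fitted subspaces need not be nested. Thus the saving in sample size appears to cost the other three properties.

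Later work has treated these issues separately. High-dimensional theory is available under low-rank or spiked models (Zhang & Xia, 2018; Ouyang & Yuan, 2023; Zhen & Zwiernik, 2025; Agterberg, 2026). Without a model, the optimization is NP-hard (Hillar & Lim, 2013). The higher-order singular value decomposition is nested and has squared error within a factor $d$ of the optimum (De Lathauwer et al., 2000), but that factor is tight, and for $d\geqslant3$ it remains tight after alternating refinement (Fahrbach & Ghadiri, 2025). Song et al. (2019) approximated a given tensor within a factor $1+\epsilon$ by enlarging the rank or allowing time exponential in it. Szwagier & Pennec (2025) enforced nestedness by optimizing a joint criterion over chains of subspaces.

In this paper we show that, for sub-Gaussian data, the small sample size and all three properties can be had together. We use the best Kronecker subspace as a benchmark, and allow the estimator to be any subspace with the same number of components. This is improper learning, whose use with convex relaxations in unsupervised problems was advocated by Hazan & Ma (2016).

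Two results are needed. The first gives a tractable convex set that contains every Kronecker residual projection, and on which the sample covariance has uniformly small relative error. For fixed $d$, its sample requirement is nearly linear in the side length of the tensor. By contrast, the known tractable methods for tensor completion need the side length to the power $d/2$ (Barak & Moitra, 2016). The second result converts any collection of subspaces into a nested one at little cost in error. Our contribution is theoretical: the semidefinite programs are large, and we have not optimized the powers of $d$, $\epsilon$ or the logarithms.

We use the following notation. The orthogonal projection onto $V$ is $P_V$, the operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the semidefinite order. An operator on some of the modes acts as the identity on the others. For a set $\mathcal I$ of modes, $y_{(\mathcal I)}$ is the unfolding of the tensor $y$ with rows indexed by $\mathcal I$, and $\mathrm{cov}_{\mathcal I}(y)=E(y_{(\mathcal I)}y_{(\mathcal I)}^{\mathrm T})$. We write $u=(1\pm\eta)v$ if $|u-v|\leqslant\eta v$. The letter $C$ denotes absolute constants, and $\epsilon,\delta\in(0,1)$. In statements about polynomial time, eigendecompositions and semidefinite programs of polynomial size count as exact operations.

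## 2. A nested relaxation of multilinear principal component analysis

### 2·1. Statistical setting

Let $X\in\mathbb R^{p_1\times\cdots\times p_d}$, with $d\geqslant2$, have mean zero. Put $m=p_1\cdots p_d$, $x=\mathrm{vec}(X)$, $\Sigma=E(xx^{\mathrm T})$ and $\Sigma_{\mathcal I}=\mathrm{cov}_{\mathcal I}(x)$. We observe independent copies of $X$, and $S$ denotes the average of $x_ix_i^{\mathrm T}$ over the sample in use. Our only distributional assumption is the following.

*Condition* 1. For some $\kappa\geqslant1$, $E\exp(v^{\mathrm T}x)\leqslant\exp(\kappa^2v^{\mathrm T}\Sigma v/2)$ for all $v\in\mathbb R^m$.

Every centred normal distribution satisfies Condition 1 with $\kappa=1$, and the condition is preserved by linear maps. An unknown mean can be removed by using $(X_{2i}-X_{2i-1})/\surd2$.

DEFINITION 1. *The reconstruction error of a subspace $V$ is $L(V)=\mathrm{tr}\{(I-P_V)\Sigma\}$. A Kronecker subspace of dimension $a=(a_1,\ldots,a_d)$ has the form $A_1\otimes\cdots\otimes A_d$ with $\dim(A_j)=a_j$. It has $k(a)=a_1\cdots a_d$ components. The least reconstruction error of such a subspace is $R(a)$.*

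Thus $R(a)$ is the error of multilinear principal component analysis when $\Sigma$ is known and the global optimum is found. The explained proportion of variance studied by Hung et al. (2012) is $\rho(a)=1-R(a)/\mathrm{tr}(\Sigma)$.

Let $t_j(b)$ be the sum of the eigenvalues of $\Sigma_j$ after the $b$ largest. For projections $P_j$ on the respective modes, $I-P_j\preceq I-P_1\cdots P_d\preceq\sum_l(I-P_l)$. Hence
$$\max_j t_j(a_j)\leqslant R(a)\leqslant d\max_j t_j(a_j).\tag{1}$$
We fix a largest rank $r$ and let $\mathcal R=\{a:1\leqslant a_j\leqslant\min(r,p_j)\text{ for all }j\}$.

### 2·2. The estimator and its accuracy

Write $U_j=I-P_j$. The relaxation starts from the identity
$$I-P_1\cdots P_d=\sum_jU_j-\sum_{i<j}U_iP_{i+1}\cdots P_{j-1}U_j.\tag{2}$$
Each term of the second sum factorizes across every partition of the modes. We retain a convex consequence of this property. For $i<j$, list the modes with $i$ first, $j$ last and the others in their natural order. The $d-1$ divisions of this list into an initial part $\mathcal I$ and a final part $\mathcal J$ are called the cuts of $(i,j)$.

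DEFINITION 2. *The set $\mathcal N$ consists of the symmetric matrices $N=\sum_jU_j-\sum_{i<j}N_{ij}$ with the following properties. Each $U_j$ acts on mode $j$, and $0\preceq U_j\preceq N\preceq I$. For every cut $(\mathcal I,\mathcal J)$ of $(i,j)$ there are finitely many symmetric matrices $H_\nu$ on $\mathcal I$ and $K_\nu$ on $\mathcal J$ such that*
$$N_{ij}=\sum_\nu H_\nu\otimes K_\nu,\qquad\sum_\nu H_\nu^2\preceq U_i,\qquad\sum_\nu K_\nu^2\preceq U_j.\tag{3}$$

PROPOSITION 1. *The set $\mathcal N$ is compact and convex, and contains $I-P_V$ for every Kronecker subspace $V$. Linear minimization over $\mathcal N$ is a semidefinite program of size polynomial in $d$ and $m$.*

*Algorithm* 1. Put $\eta=\epsilon/20$ and $s=\lceil9dr/\eta\rceil$. Split the sample into four equal parts.

*Step* 1. From the first part, compute the leading $\min(s,p_j)$-dimensional eigenspace $B_j$ of the sample version of $\Sigma_j$. Replace the remaining observations by their coordinates in $B=B_1\otimes\cdots\otimes B_d$. Let $m_0=\dim(B)$, and define $\mathcal N$ on $B$.

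*Step* 2. Using the second part, for $k=1,\ldots,m_0$, let $N_k$ minimize $\mathrm{tr}(NS)$ over $N\in\mathcal N$ with $\mathrm{tr}(N)\geqslant m_0-k$. Also compute the sample versions $\hat t_j$ of $t_j$, and
$$\tau_k=2d\min\{\max_j\hat t_j(a_j):a\in\mathcal R,\ k(a)\leqslant k\}.$$

*Step* 3. Take an orthonormal eigenbasis of $N_k$. Let $V_k$ be spanned by the $k$ members along which the third part has the largest mean square.

*Step* 4. Using the fourth part, nest the $V_k$ by Theorem 3, with bounds $\tau_k$ and tolerance $\eta/d$. Return an ordered basis of the resulting chain, extended arbitrarily to $\mathbb R^m$.

THEOREM 1. *Assume Condition 1, and let*
$$n\geqslant C\kappa^4d^{13}\,\frac r{\epsilon^3}\,\log^6\Big(\frac{\kappa dr}{\epsilon\delta}\Big).$$
*Algorithm 1 runs in time polynomial in $d$, $m$ and $n$. With probability at least $1-\delta$, its orthonormal basis $e_1,\ldots,e_m$ satisfies*
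$$L\{\mathrm{span}(e_1,\ldots,e_{k(a)})\}\leqslant(1+\epsilon)R(a)\qquad\text{for all }a\in\mathcal R.\tag{4}$$

The sample size does not depend on $p_1,\ldots,p_d$ or on $\Sigma$. No eigenvalue gap or uniqueness of the optimum is required. The first $k$ components compete with every shape $a\in\mathcal R$ having $k(a)\leqslant k$, so the shape need not be chosen.

### 2·3. Relation to other dimension reduction methods

The leading constant in (4) matters. Let $X$ be a matrix with independent $N(0,c_{ij})$ entries and at least three columns. Take $c_{11}=1$, spread a total variance $1+\gamma$ equally over the entries $(2,j)$ with $j\geqslant2$, and set the other variances to zero, where $0<\gamma<1$. At dimension $(1,1)$, the two-directional method selects row two and column one, even when $\Sigma$ is known. It explains none of the variance, whereas the optimum explains the proportion $1/(2+\gamma)$. The agreement between the two population targets proved by Hung et al. (2012, Proposition 3) therefore depends on their model.

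One might also ask that the subspaces in (4) be Kronecker subspaces. This conflicts both with tractability and with nesting.

PROPOSITION 2. *Let $d=2$ and let $X$ be normal.*

(a) *Given $\Sigma$, it is NP-hard to find a Kronecker subspace of prescribed dimension $a$ with error at most $\{1+1/(2m)\}R(a)$.*

(b) *There are $\Sigma$ and $\epsilon>0$ for which no two nested Kronecker subspaces, of dimensions $(1,1)$ and $(2,2)$, both have error within a factor $1+\epsilon$ of the respective optimum.*

### 2·4. Choice of dimensionality

With an ordered basis, the choice of dimension is a one-dimensional search. Let $\Sigma\ne0$ and let $\rho_0\in(0,1)$ be the required explained proportion. On a validation sample, let $\hat k$ be the least $k\leqslant\max_{a\in\mathcal R}k(a)$ for which $e_1,\ldots,e_k$ leave unexplained a proportion at most $(1-\epsilon)(1-\rho_0)$. Put $\hat k=m$ if there is none.

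COROLLARY 1. *Under the conditions of Theorem 1, suppose that the validation sample has size at least $C\kappa^4\epsilon^{-2}d\log(2r/\delta)$. With probability at least $1-2\delta$, the first $\hat k$ components explain at least the proportion $\rho_0$ of the population variance, and $\hat k\leqslant k(a)$ for every $a\in\mathcal R$ with $1-\rho(a)\leqslant(1-3\epsilon)(1-\rho_0)$.*

## 3. Finite-sample properties

### 3·1. Preliminary reduction

Step 1 removes the dependence on the size of the tensor. Its analysis uses a ridge-regularized covariance bound of a kind familiar in low-rank sketching (Cohen et al., 2015).

PROPOSITION 3. *Assume Condition 1, $s\geqslant2r$ and $n\geqslant C\kappa^4s\log(ds/\delta)$. With probability at least $1-\delta$, for every $a\in\mathcal R$, the space $B$ computed from $n$ observations contains a Kronecker subspace of dimension $a$ with error at most $(1+9dr/s)R(a)$.*

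The space $B$ itself is accurate, but it may have $(s/r)^d$ times as many components as the largest benchmark. The remaining steps remove this excess.

### 3·2. Uniform relative convergence

THEOREM 2. *Assume Condition 1 and $p_j\leqslant s$ for all $j$. Put $\Lambda=\log(2dmn/\delta)$ and suppose that $n\geqslant s\Lambda^4$. With probability at least $1-\delta$,*
$$|\mathrm{tr}\{N(S-\Sigma)\}|\leqslant C\kappa^2d^3\Lambda^3(s/n)^{1/2}\,\mathrm{tr}(N\Sigma)\qquad\text{for all }N\in\mathcal N.$$

At a given cut, (3) reduces the problem to the operator norm of a whitened sample covariance, rearranged as in Van Loan & Pitsianis (1993). No single cut is suitable for all $\Sigma$. For example, if $X$ is isotropic on the modes in $\mathcal I$ and has a fixed direction on the others, its whitened unfolding can have squared norm about $s^{|\mathcal I|}$. We therefore split $x$ into parts that are controlled at different cuts. The splitting depends on $\Sigma$ and is used only in the proof.

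Put $h=1+\lceil\log_2(2m)\rceil$, and call $\mathcal I=\{1,\ldots,l\}$, $\mathcal J=\{l+1,\ldots,d\}$ cut $l$.

DEFINITION 3. *A tensor $y$ that is linear in $x$ is left-light at cut $l$ if $y_{(\mathcal I)}=\Omega^{1/2}Y$ for a nonrandom positive definite $\Omega$ on $\mathcal I$, where*
$$\|E(YY^{\mathrm T})\|\leqslant h^2,\qquad\|E(Y^{\mathrm T}Y)\|\leqslant sh^2,$$
*and $\mathrm{tr}(U\Omega)\leqslant2\,\mathrm{tr}(U\Sigma_1)$ for every $U\succeq0$ on mode 1. The first trace is over $\mathcal I$ and the second over mode 1. Right-light is defined by reversing the order of the modes.*

LEMMA 1. *Suppose that $\Sigma$ is nonsingular and $p_j\leqslant s$ for all $j$. There are linear decompositions $x=y_l+z_l$ $(l=1,\ldots,d)$, with $y_1=x$ and $y_d=0$, such that at every cut $l$ the tensors $y_l,y_{l+1}$ are left-light and $z_l,z_{l+1}$ are right-light.*

### 3·3. Nesting

The next theorem does not use tensor structure.

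THEOREM 3. *Assume Condition 1. Suppose we are given subspaces $V_1,\ldots,V_m$ of $\mathbb R^m$ with $\dim(V_k)=k$, and bounds $\tau_1\geqslant\cdots\geqslant\tau_m$ that take at most $M$ distinct values and satisfy $L(V_k)\leqslant\tau_k$. From*
$$n\geqslant C\kappa^4M\epsilon^{-3}\log^5\{2m/(\epsilon\delta)\}$$
*observations one can compute, in polynomial time, $V_1'\subset\cdots\subset V_m'$ with $\dim(V_k')=k$ such that, with probability at least $1-\delta$,*
$$L(V_k')\leqslant L(V_k)+\epsilon\tau_k\qquad(k=1,\ldots,m).$$

The construction uses Jordan's decomposition of two subspaces $V$ and $W$; see Halmos (1969). The space $\mathbb R^m$ is an orthogonal sum of blocks of dimension at most two, each invariant under $P_V$ and $P_W$, and $V\cap W$ and $V+W$ are sums of blocks. The blocks are obtained from a singular value decomposition. Call a subspace adapted if it is a sum of subspaces of the blocks. The errors of all adapted subspaces are determined by covariance matrices of size at most two, so they can be estimated from a small sample. Write $\hat L(V)=\mathrm{tr}\{(I-P_V)S\}$.

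LEMMA 2. *Given $S$ and subspaces $V,W$ of different dimensions, one can compute adapted subspaces $V^*,W'$, of the same respective dimensions and lying between $V\cap W$ and $V+W$, such that one of $V,W'$ contains the other and*
$$\hat L(W')-\hat L(W)\leqslant\hat L(V)-\hat L(V^*).$$

Hence either $W$ can be cheaply nested with $V$, or $V$ can be improved. The following algorithm, stated for $\tau_1,\ldots,\tau_{m-1}>0$, repeats this alternative.

*Algorithm* 2. Put $\zeta=\epsilon/\{C\log(2m/\epsilon)\}$ and round each positive $\tau_k$ up to a power of two. Declare $V_0=\{0\}$ and $V_m$ final. A gap is a maximal run of indices that are not final. While gaps remain, apply the following steps to all gaps in parallel.

*Step* 1. If $\tau$ is constant on the gap, let $c$ be a middle index. Otherwise let $c$ be the first index at which $\tau$ attains its minimum on the gap. Call another index $k$ in the gap near if $\zeta\tau_k\leqslant\tau_c$, and far otherwise.

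*Step* 2. On a fresh batch, shared by all gaps, apply Lemma 2 to $(V,W)=(V_c,V_k)$ for every near $k$. If some resulting $V^*$ has $\hat L(V^*)\leqslant\hat L(V_c)-5\zeta\tau_c$, replace $V_c$ by it and repeat this step. Otherwise replace each near $V_k$ by its $W'$.

*Step* 3. Replace each far $V_k$, for which necessarily $k<c$, by a $k$-dimensional subspace of $V_c$ containing $P_{V_c}V_k$. Declare $V_c$ final.

If the observations run out, the algorithm returns an arbitrary chain.

### 3·4. Sample efficiency

Call an estimator unstructured if it is equivariant in distribution under all orthogonal transformations of $\mathbb R^m$. Principal component analysis of the vectorized data, with ties broken at random, is an example.

PROPOSITION 4. *Let $a=(r,\ldots,r)$ with $r\leqslant\min_jp_j$, and consider estimators of an $r^d$-dimensional subspace from $n$ normal observations.*

(a) *For every estimator there is a $\Sigma$ with $R(a)=0$ for which the expected explained proportion is at most $n/r+r^d/p_1$.*

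(b) *If $\Sigma$ is the projection onto a Kronecker subspace of dimension $a$, every unstructured estimator has expected explained proportion at most $n/r^d+r^d/m$.*

In both cases (4) requires the explained proportion to equal one. For large tensors, the dependence on $r$ in Theorem 1 is therefore optimal up to logarithms, while unstructured methods need order $r^d$ observations.

## 4. Matrix data with spread-out variance

In the example behind Proposition 4(a), each observation has rank one. An image with many substantial rows and columns carries more information. For $d=2$, a second relaxation adapts to this.

Fix $a$ with $R=R(a)>0$, put $D_j=\Sigma_j+(R/a_j)I$, and define
$$\mu=1+\|E(X^{\mathrm T}D_1^{-1}X)\|+\|E(XD_2^{-1}X^{\mathrm T})\|.$$
Bounding the norms by traces and using (1) gives $\mu\leqslant1+2(a_1+a_2)$. For $\theta=(c,P,Q)\in\mathbb R\times\mathbb R^{p_1\times p_1}\times\mathbb R^{p_2\times p_2}$, define $N_\theta\succeq0$ by
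$$x^{\mathrm T}N_\theta x=\|Y\|_F^2+\|Z\|_F^2-\mathrm{tr}(Y^{\mathrm T}Z),\qquad Y=cX-PX,\quad Z=cX-XQ.$$
When $c=1$ and $P,Q$ are orthogonal projections, this equals $\|X-PXQ\|_F^2$. Minimize $\mathrm{tr}(NS)$ subject to
$$N=\sum_\nu N_{\theta_\nu}\preceq I,\quad\mathrm{tr}(N)\geqslant m-a_1a_2,\quad\sum_\nu\|P_\nu\|_F^2\leqslant a_1,\quad\sum_\nu\|Q_\nu\|_F^2\leqslant a_2.\tag{5}$$
This is a semidefinite program in $\sum_\nu\theta_\nu\theta_\nu^{\mathrm T}$, and it requires no knowledge of $R$ or $\mu$.

THEOREM 4. *Assume Condition 1, $d=2$, $R(a)>0$ and $n\geqslant C\kappa^4\mu\epsilon^{-2}\log^2(2m/\delta)$. Solve (5) on half of the sample, and apply Step 3 of Algorithm 1, with $k=a_1a_2$, on the other half. With probability at least $1-\delta$, the resulting subspace has error at most $(1+\epsilon)R(a)$.*

Consider first the model of Hung et al. (2012), $X=A_0UB_0^{\mathrm T}+\varepsilon$, with a $p_0\times q_0$ core $U$ and noise covariance $\sigma^2I$. Suppose that $\gamma I\preceq\mathrm{cov}\{\mathrm{vec}(U)\}\preceq c_0\gamma I$. Then $D_1\succeq p_2\sigma^2I+q_0\gamma P_{A_0}$, so
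$$\|E(X^{\mathrm T}D_1^{-1}X)\|\leqslant\sigma^2\mathrm{tr}(D_1^{-1})+c_0\gamma\,\mathrm{tr}(P_{A_0}D_1^{-1})\leqslant p_1/p_2+c_0p_0/q_0.$$
The other norm is treated in the same way. Thus $\mu$ is bounded at every noise level when $c_0$ and the aspect ratios are bounded.

Next suppose that there is no low-rank signal. Let $p_1=p_2\geqslant2r$ and $a=(r,r)$. Assume that, in some unknown pair of orthonormal bases, the entries of $X$ are uncorrelated, with variances within constant factors of $(i+j)^{-\alpha}$ for a fixed $\alpha>1$. The $i$th diagonal entry of $\Sigma_1$ is at least a multiple of $i^{1-\alpha}$, so by (1) that of $D_1$ is at least a multiple of $\min(i,r)^{1-\alpha}$. The matrices defining $\mu$ are diagonal, and hence
$$\mu=O\Big\{\sum_ii^{-\alpha}\min(i,r)^{\alpha-1}\Big\}=O\{\log(2r)\}.$$
In both examples the number of images needed is polylogarithmic, however many components are fitted. This gives a theoretical counterpart, for the relaxed estimator, of the observation of Hung et al. (2012) that useful components can far outnumber the training images.

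## Appendix

### Technical details

We first collect the published concentration inequalities in the forms used below.

LEMMA A1. *Assume Condition 1 and let $\eta\in(0,1)$.*

(a) *For fixed $N\succeq0$, $E\{(x^{\mathrm T}Nx)^2\}\leqslant C\kappa^4\{\mathrm{tr}(N\Sigma)\}^2$. If $n\geqslant C\kappa^4\eta^{-2}\log(2/\delta)$, then $\mathrm{tr}(NS)=(1\pm\eta)\mathrm{tr}(N\Sigma)$ with probability at least $1-\delta$. With the same sample size and probability, $v^{\mathrm T}Sv=(1\pm\eta)v^{\mathrm T}\Sigma v$ throughout any fixed subspace of dimension at most two.*

(b) *Let $Y$ be linear in $x$, with at most $m$ rows and $m$ columns, and let $\|E(YY^{\mathrm T})\|,\|E(Y^{\mathrm T}Y)\|\leqslant\sigma^2$. Then $(E\|Y\|^q)^{1/q}\leqslant C\kappa\sigma\{q\log(2m)\}^{1/2}$ for $q\geqslant2$.*

(c) *Let $\bar F$ be the average of $n$ independent copies of a random $m_1\times m_2$ matrix $F$ with $\|E(FF^{\mathrm T})\|,\|E(F^{\mathrm T}F)\|\leqslant v$. For $q\geqslant\max\{2,\log n,\log(m_1+m_2)\}$, with probability at least $1-e^{-q}$,*
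$$\|\bar F-EF\|\leqslant C\{(qv/n)^{1/2}+q(E\|F\|^q)^{1/q}/n\}.$$

(d) *Suppose that $F\succeq0$, $EF\preceq I$, $E(F^2)\preceq vEF$ and $\mathrm{tr}(EF)\leqslant w$, where $v,w\geqslant1$. If $n\geqslant Cv\eta^{-2}\log(2w/\delta)$, then $\bar F\succeq EF-\eta I$ with probability at least $1-\delta$.*

*Proof.* For (a), diagonalizing $N$ shows that $x^{\mathrm T}Nx$ has subexponential norm at most $C\kappa^2\mathrm{tr}(N\Sigma)$, so Bernstein's inequality applies. For a plane, apply this to a $\Sigma$-orthonormal pair and to its sum; directions of zero variance can be ignored.

For normal $x$, Tropp (2015, Theorem 4.1.1) gives $E\|Y\|\leqslant\sigma\{2\log(2m)\}^{1/2}$. Talagrand's comparison inequality (Vershynin, 2018, § 8.6) states that $\{Ef(x)^q\}^{1/q}\leqslant C\kappa q^{1/2}Ef(g)$ for every seminorm $f$, where $g\sim N(0,\Sigma)$. Together they give (b).

Part (c) is the matrix moment inequality of Chen et al. (2012, Theorem A.1), after symmetrization, self-adjoint dilation and Markov's inequality, using $n^{1/q}\leqslant e$.

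Part (d) is the intrinsic-dimension Bernstein inequality (Tropp, 2015, Theorem 7.7.1) for the summands $EF-F_i\preceq I$. Use the variance bound $nv(EF+uu^{\mathrm T})$, with $u$ a unit vector. Its norm lies in $[nv,2nv]$ and its trace is at most $nv(w+1)$. □

*Proof of Proposition* 1. The $P_j$ commute. Consider a common eigenvector on which exactly $f$ of the $U_j$ equal one. If $f=0$, both sides of (2) vanish. Otherwise the second sum counts consecutive pairs among these $f$ indices, and the right side is $f-(f-1)=1$. This proves (2). Across a cut of $(i,j)$, the term $U_iP_{i+1}\cdots P_{j-1}U_j$ is a product $H\otimes K$ of projections with $H\preceq U_i$ and $K\preceq U_j$. Hence $I-P_V\in\mathcal N$.

The three sums in (3) are linear functions of $\sum_\nu w_\nu w_\nu^{\mathrm T}$, where $w_\nu$ lists the free entries of $(H_\nu,K_\nu)$. This is an arbitrary positive semidefinite matrix of size at most $2m^2$, and the constraints bound its trace. There are fewer than $d^3$ such matrices, which gives the other assertions. □

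*Proof of Lemma* 1. Write $|y|_{\mathcal I}=\|\mathrm{cov}_{\mathcal I}(y)\|^{1/2}$. We use three properties of this seminorm.

(i) Applying a contraction to modes outside $\mathcal I$ can only decrease $\mathrm{cov}_{\mathcal I}(y)$.

(ii) For a mode $l\notin\mathcal I$, $|y|_{\mathcal I\cup\{l\}}\leqslant s^{1/2}|y|_{\mathcal I}$. Indeed, $\mathrm{cov}_{\mathcal I\cup\{l\}}(y)$ has $p_l$ diagonal blocks with sum $\mathrm{cov}_{\mathcal I}(y)$, and the norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks.

(iii) Let $u$ and $v$ index orthonormal bases on disjoint sets of modes $\mathcal A$ and $\mathcal B$. Suppose that $\phi(u,v)=f_u^{\mathrm T}g_v$ with $\max_u\|f_u\|\max_v\|g_v\|\leqslant h$. Multiplying the entries of $y$ by $\phi(u,v)$ increases each of $|y|_{\mathcal A}$ and $|y|_{\mathcal B}$ by a factor at most $h$. To see this, expand $y$ in the coordinates of $\Sigma^{-1/2}x$. Then $|y|_{\mathcal A}$ is the operator norm of the coefficient array, arranged as a matrix with row index $u$, and $v$ is part of its column index. The assertion is the usual bound for Schur multipliers. The same argument applies to $\mathcal B$.

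For $2\leqslant l\leqslant d-1$, put $\mathcal A=\{1,\ldots,l-1\}$ and $\mathcal B=\{l+1,\ldots,d\}$. Use eigenbases of $\Sigma_{\mathcal A}$ and $\Sigma_{\mathcal B}$, with eigenvalues $\alpha_u$ and $\beta_v$. Let $y_l$ retain the entries of $x$ with $\alpha_u\geqslant\beta_v$, and let $z_l=x-y_l$.

The multiplier $1(\alpha_u\geqslant\beta_v)$ has the form required in (iii). To check this, rank the at most $2m$ distinct eigenvalues, and write each rank with $h-1$ binary digits. The inequality holds if the two ranks agree, or if at their first disagreement the digits are respectively one and zero. These are $h$ disjoint events, and the indicator of each is an inner product of vectors of length at most one. Concatenating the vectors gives the claim, and the strict inequality is treated in the same way.

The multiplier
$$1(\alpha_u\geqslant\beta_v)(\beta_v/\alpha_u)^{1/2}=1(\alpha_u\geqslant\beta_v)\exp(-|\log\alpha_u-\log\beta_v|/2)$$
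also has the required form, because $\exp(-|t-t'|/2)$ is a correlation function.

Now $\Sigma_{\mathcal A}^{-1/2}y_l$ is obtained by applying the first multiplier to $\Sigma_{\mathcal A}^{-1/2}x$. It is also obtained by applying the second to $\Sigma_{\mathcal B}^{-1/2}x$. Since $|\Sigma_{\mathcal A}^{-1/2}x|_{\mathcal A}=|\Sigma_{\mathcal B}^{-1/2}x|_{\mathcal B}=1$, we obtain
$$|\Sigma_{\mathcal A}^{-1/2}y_l|_{\mathcal A}\leqslant h,\qquad|\Sigma_{\mathcal A}^{-1/2}y_l|_{\mathcal B}\leqslant h.\tag{A1}$$

At cut $l-1$, take $\Omega=\Sigma_{\mathcal A}$. Then $\mathrm{tr}(U\Omega)=\mathrm{tr}(U\Sigma_1)$, and (A1) and (ii) show that $y_l$ is left-light.

At cut $l$, where $\mathcal I=\mathcal A\cup\{l\}$, take
$$\Omega=s^{-1}\Sigma_{\mathcal A}\otimes I_{p_l}+h^{-2}\mathrm{cov}_{\mathcal I}(y_l).$$
The first inequality in (A1) says that $\mathrm{cov}_{\mathcal A}(y_l)\preceq h^2\Sigma_{\mathcal A}$, so $\mathrm{tr}(U\Omega)\leqslant2\,\mathrm{tr}(U\Sigma_1)$. The second summand of $\Omega$ ensures that $|\Omega^{-1/2}y_l|_{\mathcal I}\leqslant h$. The first ensures that $\Omega^{-1/2}(\Sigma_{\mathcal A}/s)^{1/2}$ is a contraction on $\mathcal I$. By (i) and (A1), $|\Omega^{-1/2}y_l|_{\mathcal B}\leqslant s^{1/2}h$. Thus $y_l$ is left-light at cut $l$ as well. Interchanging $\mathcal A$ and $\mathcal B$ shows that $z_l$ is right-light at both cuts.

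Finally, $y_1=x$ is left-light at cut 1 with $\Omega=\Sigma_1$, because $E(YY^{\mathrm T})=I$ and $\|E(Y^{\mathrm T}Y)\|\leqslant E\|Y\|_F^2=p_1$. Likewise $z_d=x$ is right-light at cut $d-1$. The cases $z_1=y_d=0$ are immediate. □

*Proof of Theorem* 2. First let $\Sigma$ be nonsingular. Write $\Delta f$ for the sample mean of $f(x)$ minus its expectation. Fix $i<j$, relabel the modes in the order defining the cuts of $(i,j)$, and apply Lemma 1. Since $N_{ij}$ is symmetric and $y_l-y_{l+1}=z_{l+1}-z_l$, telescoping gives
$$x^{\mathrm T}N_{ij}x=\sum_{l=1}^{d-1}(y_l+y_{l+1})^{\mathrm T}N_{ij}(z_{l+1}-z_l).\tag{A2}$$
This is a signed sum of $4(d-1)$ terms $y^{\mathrm T}N_{ij}z$, in each of which $y$ is left-light and $z$ is right-light at the same cut.

Consider one such term. Write the unfoldings at that cut as $\Omega^{1/2}Y$ and $Z\tilde\Omega^{1/2}$, and use (3) at the same cut. With $G_\nu=H_\nu\Omega^{1/2}$ and $\tilde G_\nu=\tilde\Omega^{1/2}K_\nu$,
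$$y^{\mathrm T}N_{ij}z=\sum_\nu\mathrm{tr}\{(G_\nu Y)^{\mathrm T}Z\tilde G_\nu\}=\sum_\nu\mathrm{vec}(G_\nu)^{\mathrm T}(Y\otimes Z)\,\mathrm{vec}(\tilde G_\nu).$$
Definitions 2 and 3 give
$$\sum_\nu\|G_\nu\|_F^2\leqslant\mathrm{tr}(U_i\Omega)\leqslant2\,\mathrm{tr}(U_i\Sigma)\leqslant2\,\mathrm{tr}(N\Sigma),$$
and the same bound holds for the $\tilde G_\nu$. By the Cauchy–Schwarz inequality,
$$|\Delta(y^{\mathrm T}N_{ij}z)|\leqslant2\|\Delta(Y\otimes Z)\|\,\mathrm{tr}(N\Sigma).\tag{A3}$$

The matrix $F=Y\otimes Z$ does not depend on $N$. It satisfies $FF^{\mathrm T}\preceq\|Z\|^2YY^{\mathrm T}\otimes I$. For a unit vector $u$, Lemma A1(a), (b) and $h\leqslant C\Lambda$ give
$$E(\|Z\|^2u^{\mathrm T}YY^{\mathrm T}u)\leqslant(E\|Z\|^4)^{1/2}\,C\kappa^2h^2\leqslant C\kappa^4s\Lambda^5.$$
The inequality $F^{\mathrm T}F\preceq\|Y\|^2I\otimes Z^{\mathrm T}Z$, together with $\|E(Z^{\mathrm T}Z)\|\leqslant h^2$, gives the same bound for $\|E(F^{\mathrm T}F)\|$. For $q=3\Lambda$, Lemma A1(b) gives $(E\|F\|^q)^{1/q}\leqslant C\kappa^2s\Lambda^4$. By Lemma A1(c), with probability at least $1-e^{-3\Lambda}$,
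$$\|\Delta F\|\leqslant C\kappa^2\{\Lambda^3(s/n)^{1/2}+\Lambda^5s/n\}\leqslant C\kappa^2\Lambda^3(s/n)^{1/2}.\tag{A4}$$

The same calculation applies to $F=YY^{\mathrm T}$ with $Y=\Sigma_j^{-1/2}x_{(j)}$, and then $|\Delta(x^{\mathrm T}U_jx)|\leqslant\|\Delta F\|\,\mathrm{tr}(U_j\Sigma)\leqslant\|\Delta F\|\,\mathrm{tr}(N\Sigma)$. Altogether there are at most $2d^3$ matrices $F$. A union bound in (A4), followed by summation of (A2) and (A3), proves the theorem.

For singular $\Sigma$, apply the result to $x+g/b$, where $g$ is an independent standard normal vector and $b=1,2,\ldots$. Condition 1 holds with the same $\kappa$. With probability at least $1-\delta$ the conclusion holds for infinitely many $b$, and it then passes to the limit. □

*Proof of Proposition* 3. Fix a mode with $p_j>s$, and let $S_j$ be the sample version of $\Sigma_j$. Put $\lambda=t_j(r)/s$ and $D=\Sigma_j+\lambda I$. If $\lambda=0$, invert $D$ on its range, which almost surely contains the columns of $x_{(j)}$. The matrix $F=D^{-1/2}x_{(j)}x_{(j)}^{\mathrm T}D^{-1/2}$ satisfies $EF\preceq I$ and $\mathrm{tr}(EF)\leqslant r+s$. Since $F^2\preceq\mathrm{tr}(F)F$, Lemma A1(a) and the Cauchy–Schwarz inequality give $E(F^2)\preceq C\kappa^4sEF$. Lemma A1(d), with $\eta=1/2$, yields $\Sigma_j\preceq2S_j+\lambda I$.

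Apply Lemma A1(a) to the projection onto the complement of the $r$ leading eigenvectors of $\Sigma_j$. It shows that the eigenvalues of $S_j$ after the $r$th sum to at most $2t_j(r)$, so the $(s+1)$th is at most $4\lambda$. With probability at least $1-\delta$, therefore,
$$\|(I-P_{B_j})\Sigma_j(I-P_{B_j})\|\leqslant9t_j(r)/s\leqslant9R(a)/s\tag{A5}$$
for all $j$ and $a\in\mathcal R$. The left side is zero when $p_j\leqslant s$.

Start from projections $P_1,\ldots,P_d$ attaining $R(a)$, and replace them one at a time. With the others fixed, the explained variance is $\mathrm{tr}(P_jG)$, where $G=\mathrm{cov}_j(\prod_{l\ne j}P_l\,x)\preceq\Sigma_j$. Write
$$G=G^{1/2}P_{B_j}G^{1/2}+G^{1/2}(I-P_{B_j})G^{1/2}.$$
The first term has the same nonzero eigenvalues as $P_{B_j}GP_{B_j}$, and by (A5) the second has norm at most $9R(a)/s$. Replacing $P_j$ by the best rank-$a_j$ projection within $B_j$ thus loses at most $9a_jR(a)/s$. Summing over $j$ completes the proof. □

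*Proof of Lemma* 2. Let $T$ be the block diagonal part of $S$. For adapted subspaces, $\hat L$ is unchanged when $S$ is replaced by $T$. Let $\mathcal E$ be the orthogonal complement of $V\cap W$ in $V+W$. Put $V^\circ=V\cap\mathcal E$ and $W^\circ=W\cap\mathcal E$, with dimensions $v$ and $w$, so that $\dim(\mathcal E)=v+w$.

Suppose that $w<v$. Let $\lambda_i$ and $\beta_i$ be the decreasing eigenvalues of the compressions of $T$ to $\mathcal E$ and $V^\circ$, respectively. By interlacing, $\beta_i\leqslant\lambda_i$. Form $V^*$ by adding to $V\cap W$ the $v$ leading eigenvectors of the first compression. Form $W'\subset V$ by adding to $V\cap W$ the $w$ leading eigenvectors of the second. All eigenvectors can be chosen within blocks. The variances captured in $\mathcal E$ by $V^*$ and $W'$ sum to
$$\sum_{i\leqslant v}\lambda_i+\sum_{i\leqslant w}\beta_i\geqslant\sum_{i\leqslant v}\beta_i+\sum_{i\leqslant w}\lambda_i\geqslant\mathrm{tr}(P_{V^\circ}T)+\mathrm{tr}(P_{W^\circ}T),$$
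which is the required inequality.

This argument did not use positivity of $T$. If $w>v$, apply it to $-T$ and the orthogonal complements of $V^\circ,W^\circ$ in $\mathcal E$. Taking complements in $\mathcal E$ again, and adding $V\cap W$, gives the result with $W'\supset V$. □

*Proof of Theorem* 3. For any subspaces $V$ and $W$,
$$L(P_VW)\leqslant E\|x-P_VP_Wx\|^2=L(V)+E\|P_V(x-P_Wx)\|^2\leqslant L(V)+L(W).\tag{A6}$$
If some $\tau_k$ vanishes, take the first such $k$. Then $x\in V_k$ almost surely. By (A6), the smaller subspaces can be moved into $V_k$ at no cost, and the larger ones can be any chain containing $V_k$. Taking $V_k$ as the whole space, we may assume that $\tau_1,\ldots,\tau_{m-1}>0$. From now on $\tau_k$ denotes the rounded value, which is at most twice the original.

Run Algorithm 2. Every subspace in a gap lies between the two final subspaces bordering that gap. This is true initially, and it is preserved by Lemma 2 and Step 3. The output is therefore nested.

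Suppose for now that in every application of Lemma 2, $\hat L=(1\pm\zeta)L$ on all adapted subspaces, where $\zeta\leqslant1/10$. We show inductively that no error increases by more than $\epsilon\tau_k/2$ in total, so that $L(V_k)\leqslant2\tau_k$ throughout. When a pivot is replaced,
$$L(V^*)\leqslant\frac{(1+\zeta)L(V_c)-5\zeta\tau_c}{1-\zeta}\leqslant L(V_c)-\zeta\tau_c.$$
Hence Step 2 uses at most $2/\zeta+1$ batches. When it ends, Lemma 2 and $\tau_c\leqslant\tau_k$ give, for each near $k$,
$$L(W')\leqslant\frac{(1+\zeta)L(V_k)+5\zeta\tau_c}{1-\zeta}\leqslant L(V_k)+10\zeta\tau_k.$$
For far $k$, (A6) bounds the increase by $2\tau_c$.

Follow the successive gaps containing a fixed $k$. While $\tau$ is not constant on the gap, the values $\tau_c$ are distinct powers of two, none exceeding $\tau_k$. After that there are at most $\log_2m+1$ bisections. The stages at which $k$ is far have $\tau_c<\zeta\tau_k$, so together they cost at most $4\zeta\tau_k$. There are at most $\log_2(m/\zeta)+2$ stages at which $k$ is near. The total increase is thus at most
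$$\{24+10\log_2(m/\zeta)\}\zeta\tau_k\leqslant\epsilon\tau_k/2,$$
if the constant defining $\zeta$ is large enough. This closes the induction and proves the error bound.

There are at most $M+\log_2m+1$ stages, and so at most $(M+\log_2m+1)(2/\zeta+1)$ batches. Each batch is used on at most $m^2$ blocks, all determined before it is drawn. Relative accuracy of $S$ on every block implies relative accuracy of $\hat L$ on every adapted subspace. By Lemma A1(a), batches of size $C\kappa^4\zeta^{-2}\log\{2m/(\epsilon\delta)\}$ make our supposition hold with probability at least $1-\delta$. Multiplying the number of batches by their size gives the stated $n$. □

*Proof of Theorem* 1. Put $\ell=\log\{\kappa dr/(\epsilon\delta)\}$. Since $m_0\leqslant s^d$, we have $\log m_0\leqslant Cd\ell$. Each of the four steps is allowed failure probability $\delta/4$, and is analysed conditionally on the preceding ones.

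Let $\Sigma^\circ$, $L^\circ$, $R^\circ$ and $t_j^\circ$ refer to the coordinates of $x$ in $B$, which satisfy Condition 1. For $V\subset B$, we have $L(V)=L(B)+L^\circ(V)$. Proposition 3 gives
$$L(B)+R^\circ(a)\leqslant(1+\eta)R(a)\qquad(a\in\mathcal R).\tag{A7}$$

By Theorem 2, $C\kappa^4d^6(d\ell)^6s\eta^{-2}$ observations suffice for $\mathrm{tr}(NS)=(1\pm\eta)\mathrm{tr}(N\Sigma^\circ)$ to hold throughout $\mathcal N$. This is the order stated in Theorem 1. By Proposition 1, whenever $a\in\mathcal R$ and $k(a)\leqslant k$,
$$\mathrm{tr}(N_k\Sigma^\circ)\leqslant\frac{1+\eta}{1-\eta}R^\circ(a).$$
Moreover $I-P_j\in\mathcal N$ for every projection $P_j$ on one mode. Minimizing over projections of rank $b$ shows that $\hat t_j(b)=(1\pm\eta)t_j^\circ(b)$.

The rounding in Step 3 uses the convex hull of the rank-$k$ projections, as in Warmuth & Kuzmin (2008). By Lemma A1(a), all $m_0^2$ mean squares in that step have relative error at most $\eta$. The eigenvalues of $N_k$ lie in $[0,1]$ and sum to at least $m_0-k$. The sum of the $m_0-k$ smallest mean squares is therefore at most the sum of all of them weighted by these eigenvalues. Consequently, for $k(a)\leqslant k$,
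$$L^\circ(V_k)\leqslant\Big(\frac{1+\eta}{1-\eta}\Big)^2R^\circ(a)\leqslant(1+5\eta)R^\circ(a).$$
Together with (1), this gives $L^\circ(V_k)\leqslant\tau_k$, and (1) also gives $\tau_{k(a)}\leqslant3dR^\circ(a)$.

The $\tau_k$ are nonincreasing and take at most $dr$ values. Theorem 3, with tolerance $\eta/d$, needs $C\kappa^4d^9r\epsilon^{-3}\ell^5$ observations and yields $L^\circ(V'_{k(a)})\leqslant(1+8\eta)R^\circ(a)$. By (A7),
$$L(V'_{k(a)})\leqslant(1+8\eta)(1+\eta)R(a)\leqslant(1+\epsilon)R(a).$$
The algorithm solves $m_0\leqslant m$ semidefinite programs, and $\mathcal R$ has at most $m$ elements. The bound on running time follows from Proposition 1 and Theorem 3. □

*Proof of Corollary* 1. Apply Lemma A1(a), with relative error $\epsilon/3$, to $\mathrm{tr}(\Sigma)$ and to the at most $r^d$ reconstruction errors. Every unexplained proportion is then estimated with relative error at most $\epsilon$, which gives the first assertion. The second follows from (4) and $(1+\epsilon)^2(1-3\epsilon)\leqslant1-\epsilon$. □

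*Proof of Proposition* 2. For independent $N(0,c_{ij})$ entries, projections $P,Q$ explain the variance $\sum_{i,j}c_{ij}P_{ii}Q_{jj}$. This is bilinear in the diagonals, whose entries lie in $[0,1]$ and have fixed integer sums. The maximum is therefore attained by coordinate subspaces.

For (a), let $(c_{ij})$ be the adjacency matrix of a bipartite graph with $f$ edges, and let $a=(b,b)$. If the graph contains a complete $b\times b$ subgraph, the required subspace has error at most $f-b^2+1/2$. Otherwise every Kronecker subspace of dimension $a$ has error at least $f-b^2+1$. Deciding between these cases is NP-complete (Garey & Johnson, 1979, problem GT24).

For (b), take a $3\times3$ matrix with $c_{11}=2$, $c_{ij}=1$ for $i,j\geqslant2$, and other variances zero. Put $u=P_{11}$ and $v=Q_{11}$. At dimension $(1,1)$ the explained variance is $2uv+(1-u)(1-v)$, maximized only at $u=v=1$. At dimension $(2,2)$ it is $2uv+(2-u)(2-v)$, maximized only at $u=v=0$. The two optimal subspaces are unique and orthogonal. Both optimal errors are positive, so compactness of the set of nested pairs gives the result. □

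*Proof of Proposition* 4. Let $P$ be a uniformly random rank-$b$ projection on $\mathbb R^p$, and take $n<b$ observations from $N(0,P)$. Let $P_n$ project onto their span. Invariance under the orthogonal maps that fix the observations gives
$$E(P\mid\text{data})=P_n+\frac{b-n}{p-n}(I-P_n).$$
Any estimated subspace of dimension $k$ thus has expected explained proportion at most $n/b+k/p$. This remains true if $\mathbb R^p$ is embedded in a larger space, and it is trivial for $n\geqslant b$.

For (a), take $(b,p)=(r,p_1)$ and form the tensor product of each observation with fixed unit vectors on the other modes. For (b), take $(b,p)=(r^d,m)$; by equivariance, the expected proportion is the same for every $P$ of rank $r^d$. □

*Proof of Theorem* 4. Put $\lambda_j=R/a_j$ and consider the positive definite quadratic form
$$g(\theta)=\mathrm{tr}(N_\theta\Sigma)+\lambda_1\|P\|_F^2+\lambda_2\|Q\|_F^2.$$
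Let $F$ represent $\theta\mapsto x^{\mathrm T}N_\theta x$ in a $g$-orthonormal basis. Then $F\succeq0$ and $EF\preceq I$.

Put $g_1=E\|Y\|_F^2+\lambda_1\|P\|_F^2$, and define $g_2$ similarly from $Z$ and $Q$, so that $g\geqslant(g_1+g_2)/2$. With $G=(P-c\Sigma_1D_1^{-1})D_1^{1/2}$, completing the square gives
$$g_1=\|G\|_F^2+c^2\lambda_1\mathrm{tr}(\Sigma_1D_1^{-1}),\qquad Y=c\lambda_1D_1^{-1}X-GD_1^{-1/2}X.$$
By the Cauchy–Schwarz inequality, $\|Y\|_F^2\leqslant w_1g_1$, where
$$w_1=\|D_1^{-1/2}X\|^2+\frac{\lambda_1\|D_1^{-1}X\|_F^2}{\mathrm{tr}(\Sigma_1D_1^{-1})}.$$
The second term has mean at most one. Lemma A1(a), (b) give $(Ew_1^2)^{1/2}\leqslant C\kappa^2\mu\log(2m)$, and the same holds for the corresponding $w_2$. Since $x^{\mathrm T}N_\theta x\leqslant3(\|Y\|_F^2+\|Z\|_F^2)/2$, we have $\|F\|\leqslant3(w_1+w_2)$. Now $F^2\preceq\|F\|F$ and Lemma A1(a) imply that $E(F^2)\preceq C\kappa^4\mu\log(2m)EF$.

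Apply Lemma A1(d) with $w=1+p_1^2+p_2^2$ and $\eta=\epsilon/20$. With probability at least $1-\delta/3$, $\mathrm{tr}(N_\theta S)\geqslant\mathrm{tr}(N_\theta\Sigma)-\eta g(\theta)$ for all $\theta$. Every $N$ satisfying (5) then obeys
$$\mathrm{tr}(NS)\geqslant(1-\eta)\mathrm{tr}(N\Sigma)-2\eta R.$$
The optimal Kronecker residual projection is feasible, and by Lemma A1(a) its sample value is at most $(1+\eta)R$ with probability at least $1-\delta/3$. The minimizer therefore has population value at most $(1+3\eta)R/(1-\eta)$. As in the proof of Theorem 1, Step 3 multiplies this by at most $(1+\eta)/(1-\eta)$ with probability at least $1-\delta/3$. The result is at most $(1+\epsilon)R$. □

*Remark* A1. Two ideas from other fields guided Lemma 1. Splitting according to the ratio of two marginal eigenvalues resembles the row and column decompositions of operator space theory (Haagerup & Musat, 2008). The principle that a random unfolding has the effective rank of its smaller marginal was suggested by the entanglement of assistance (Smolin et al., 2005). No result from those papers is used in the proofs.
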